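\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\operatorname{OPT}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{Online and Private Algorithm Selection Are Equivalent\\ for Semi-Algebraic Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data-driven algorithm design, the parameters of an algorithm are chosen by looking at problem instances. Balcan, Dick, and Vitercik showed that one assumption on the instances, dispersion, is enough both to choose parameters online with no regret and to choose them with differential privacy. We prove that these two tasks are equivalent, whether or not dispersion holds. Suppose that performance is a bounded semi-algebraic function of the instance and of any number of parameters. Then sublinear worst-case regret is achievable if and only if a nearly optimal parameter can be found from finitely many samples with approximate differential privacy. The same is true for one-parameter piecewise Lipschitz families, with no algebraic assumption.

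Our contribution is the implication from online to private optimization. Its analogue for binary classification is due to Bun, Livni, and Moran and rests on the Littlestone dimension. In optimization, no-regret learning can be possible when this dimension and its real-valued variants are infinite, and for general utilities the implication is false. Our proof repeatedly makes the online learner compete against its own earlier recommendations. It then uses a rounding theorem for semi-algebraic graphs whose radius depends only on the dimension. The results concern sample complexity, and we make no claim of computational efficiency.
\end{abstract}

\section{Introduction}

Many algorithms and mechanisms have tunable parameters, and the best setting depends on the instances that arise in an application. Gupta and Roughgarden~\cite{GR} cast the choice of parameters as a learning problem. They showed that it can be impossible to solve online, and asked which algorithm selection problems admit no-regret learning. The difficulty is that performance jumps as the parameters vary, and an adversary can hide the best parameter among the jumps.

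Balcan, Dick, and Vitercik~\cite{BDV} studied this question together with a second one: when can good parameters be found with differential privacy? They gave the same sufficient condition for both. If the jumps are \emph{dispersed}, meaning that few of them cross any small ball, then a fixed grid contains a nearly optimal parameter, and both tasks are solvable. Dispersion is not necessary for either task. So it has remained unclear whether the two tasks merely share a sufficient condition or are solvable for exactly the same problems.

We show that they are solvable for exactly the same problems whenever performance is a semi-algebraic function of the instance and the parameters. This covers every family whose performance can be computed by a bounded number of arithmetic operations and comparisons. With a companion theorem for one parameter, our results apply to the greedy, rounding, pricing, and auction families studied in~\cite{BDV}.

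\subsection{Our contributions}\label{sec:contrib}

Let $\Pi$ be a set of instances, $\cC\subseteq\R^d$ a set of parameters, both nonempty, and $u:\Pi\times\cC\to[0,1]$ a utility function. A set is \emph{semi-algebraic} if it is a finite Boolean combination of solution sets of real polynomial inequalities. We call $u$ semi-algebraic if $\Pi$, $\cC$, and the graph of $u$ are. We assume no continuity, and $\Pi$ and $\cC$ may be unbounded. A distribution in an argument of $u$ denotes an expectation. Given a distribution $\cD$ on $\Pi$, let $\OPT(\cD)=\sup_\rho u(\cD,\rho)$, and call $\rho$ \emph{$\alpha$-optimal} if $u(\cD,\rho)\ge\OPT(\cD)-\alpha$. All distributions are Borel.

\paragraph{Online learning}
An online algorithm with horizon $T$ maps $x_1,\dots,x_{t-1}$ to a distribution $p_t$ on $\cC$. Its regret is the supremum of $\sum_{t\le T}\bigl(u(x_t,\rho)-u(x_t,p_t)\bigr)$ over all $\rho\in\cC$ and $x_1,\dots,x_T\in\Pi$. Let $R_T$ be the infimum of the regret over algorithms. We say that $u$ is \emph{no-regret learnable} if $R_T=o(T)$.

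\paragraph{Private optimization}
An algorithm $\mathcal A$ is \emph{$(\epsilon,\delta)$-differentially private} if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all inputs $S,S'$ that differ in one instance. We say that $u$ is \emph{privately optimizable} if there are $(1,\delta_m)$-differentially private algorithms $\mathcal A_m:\Pi^m\to\cC$ with $\delta_m=o(1/m)$ and
\[
\sup_{\cD}\Bigl(\OPT(\cD)-\E_{S\sim\cD^m}\,u(\cD,\mathcal A_m(S))\Bigr)\longrightarrow0 .
\]
Following~\cite{BLM}, we say that $u$ is \emph{globally stable} if for each $\alpha>0$ there are $m$, $\theta>0$, and a randomized algorithm with the following property. For every $\cD$, there is one $\alpha$-optimal parameter that the algorithm outputs with probability at least $\theta$ on input $S\sim\cD^m$.

\paragraph{The equivalence}
Our main theorem also involves a deterministic \emph{shortlist condition}, defined in Section~\ref{sec:short}. It asks only that a learner who may try boundedly many parameters on each batch of instances can nearly match any fixed parameter \emph{once} within boundedly many rounds.

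\begin{thm}\label{thm:main}
For a semi-algebraic utility $u$, the following are equivalent.
\begin{enumerate}
\item $u$ is no-regret learnable.
\item $u$ satisfies the shortlist condition.
\item $u$ is globally stable.
\item $u$ is privately optimizable.
\end{enumerate}
When they hold, for each $\alpha>0$ there is a constant $K=K(u,\alpha)$ such that for all $\epsilon,\delta,\zeta\in(0,1]$, an $(\epsilon,\delta)$-differentially private algorithm finds an $\alpha$-optimal parameter with probability at least $1-\zeta$ from $\frac K\epsilon\log\frac{2}{\epsilon\delta\zeta}$ samples of any distribution.
\end{thm}

Thus any sublinear regret bound, however it is proved, yields a private algorithm. Its sample complexity does not depend on the bit length of the data or on a smoothness parameter. The core of the theorem is $(2)\Rightarrow(3)$. The implication $(4)\Rightarrow(1)$ adapts the Ramsey method of Alon et al.~\cite{ALMM}, and we include it to close the cycle.

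\paragraph{Local nets}
We replace the fixed grid that dispersion supplies by a \emph{local net} (Theorem~\ref{thm:net}). It assigns to each region of parameter space a short list containing a parameter about as good as the region's worst point. Many regions share the same list, so independent samples have a fixed chance of producing exactly the same parameter. The construction has two parts. An online learner lets us pass good recommendations between nested regions any fixed number of times, provided the regions have the same color in a certain finite coloring. A rounding theorem then reaches a shared representative in a number of moves that does not depend on the coloring.

\paragraph{Scope}
Some restriction on $u$ is needed. Linear utilities on the unit ball of a Hilbert space have $O(\sqrt T)$ regret, but optimizing them privately requires a sample size that grows with the dimension~\cite{BST}. Approximate privacy is also needed. The utility $\mathbf 1\{x=\rho\}$ on $[0,1]^2$ satisfies the shortlist condition, but the usual packing argument rules out $\delta=0$. The constant $K$ that our proof gives is very large, and we do not estimate it.

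\subsection{The equivalence in algorithm selection problems}

For each fixed instance size, Theorem~\ref{thm:main} applies to the SDP rounding schemes, posted prices, and reserve-price auctions of~\cite{BDV}. It continues to apply under any semi-algebraic restriction on the instances, such as submodularity of the buyers' valuations. Greedy rules such as $v_i/s_i^\rho$ are not semi-algebraic. They are covered by Theorem~\ref{thm:oned}, which treats one-parameter piecewise Lipschitz utilities on an arbitrary countable set of instances.

\subsection{Related work}

\paragraph{Dispersion and smoothness}
Online algorithm selection for smoothed inputs was studied in~\cite{GR,CK,BDV}, and further tools for verifying dispersion appear in~\cite{BDP,BS}. Haghtalab et al.~\cite{HRS} showed that smoothness gives both online and private learning of VC classes. Blanchard et al.~\cite{BSR} characterized the families of distributions under which all VC classes are learnable in these two senses. These results constrain the input distribution. We fix the utility and allow every distribution and every sequence.

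\paragraph{Online and private prediction}
The closest result is the equivalence for binary classification, due to Alon et al.~\cite{ALMM} and Bun et al.~\cite{BLM}. Jung et al.~\cite{JKT} extended it to finitely many labels. For regression, Golowich~\cite{Gol} derived private learnability from a growth condition on the sequential fat-shattering dimension. All of these private learners require a finite Littlestone or sequential fat-shattering dimension. No-regret optimization implies neither (Example~\ref{ex:price}).

Private learnability implies online learnability in general classification problems~\cite{FHMST}. The converse fails for list learning~\cite{HMST}, and for partial concepts and infinite label sets~\cite{MSY}. In the list learning example, the learner's outputs lie outside the class it competes against. In optimization every output is also a competitor, and our proof uses this repeatedly.

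\paragraph{Techniques}
From~\cite{BLM} we take global stability, its conversion to privacy, and the idea of guessing one's way through a tournament of samples. The rank in Lemma~\ref{lem:transfer} is modeled on Littlestone's~\cite{Lit}. Lemma~\ref{lem:cells} is a form of vertical decomposition~\cite{CEGS}. Theorem~\ref{thm:round} gives a cover of the kind that defines asymptotic dimension (see~\cite{Bon}), at a single scale. Its proof combines the recursion on logarithms of lengths used for private thresholds~\cite{BNS13} with the dominant-monomial argument of tropical geometry~\cite{Berg}.

\section{Shortlist condition}\label{sec:short}

A \emph{batch} is a tuple $y=(x_1,\dots,x_k)\in\Pi^k$, and $u(y,\rho)=\frac1k\sum_iu(x_i,\rho)$. A \emph{list} is a tuple $\ell\in\cC^N$, and $u(y,\ell)=\max_{\rho\in\ell}u(y,\rho)$. We pad lists by repetition when convenient.

\begin{defn}\label{def:short}
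The utility $u$ satisfies the \emph{shortlist condition} if for every $k\ge1$ and $\eta>0$ there are integers $N,T$ and a map $\Sigma$ from sequences of fewer than $T$ batches to $\cC^N$ with the following property. For all $y_1,\dots,y_T\in\Pi^k$ and $\rho\in\cC$, there is a $t\le T$ such that
\[
u\bigl(y_t,\Sigma(y_1,\dots,y_{t-1})\bigr)\ge u(y_t,\rho)-\eta .
\]
\end{defn}

The condition fails if the functions $u(x,\cdot)$ include the indicators of all closed subintervals of $[0,1]$, since an adversary can choose nested intervals that avoid each list. It can hold when the discontinuities are arbitrarily concentrated.

\begin{example}\label{ex:price}
Let $\Pi=\cC=(0,1]$ and $u(x,\rho)=(\rho/x)\mathbf 1\{\rho\le x\}$, the share of a buyer's value $x$ that the price $\rho$ extracts. The sequential fat-shattering dimension is infinite, because on $[1/2,1]$ this class contains thresholds with gap $1/2$. No fixed finite set of prices is nearly optimal for every buyer.

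The shortlist condition holds with $T=2$. If $u(y_1,\rho)\le\eta$, any first list succeeds. Otherwise $\eta x<\rho\le x$ for some $x$ in $y_1$. Let the second list contain $x(1-\eta)^i$ for all $x$ in $y_1$ and $0\le i\le\lceil\eta^{-1}\ln(1/\eta)\rceil$. One of these prices lies in $[(1-\eta)\rho,\rho]$, and it loses at most $\eta$ on every buyer.
\end{example}

The competitor $\rho$ in the definition may itself be a list.

\begin{lem}\label{lem:lists}
If $u$ satisfies the shortlist condition, then for every $M$, Definition~\ref{def:short} also holds with $\rho\in\cC$ replaced by $\ell\in\cC^M$, where $N$, $T$, and $\Sigma$ may depend on $M$.
\end{lem}
\begin{proof}
Take $T$ and $\Sigma$ from the definition and use $MT$ rounds. In each round, concatenate the lists that $\Sigma$ assigns to all subsequences of the past of length less than $T$. Some entry $\rho$ of $\ell$ attains $u(y_t,\ell)$ in at least $T$ rounds. Apply the definition to $\rho$ and $T$ of those rounds.
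\end{proof}

We use the following standard facts; see~\cite{vdD}. A family $\{F_a\}$ is semi-algebraic if its index set and $\{(a,v):v\in F_a\}$ are.
\begin{itemize}
\item[(F1)] Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic.
\item[(F2)] A semi-algebraic family of nonempty sets has a semi-algebraic choice function.
\item[(F3)] The members of a semi-algebraic family of subsets of $\R$ have boundedly many connected components, whose endpoints are semi-algebraic functions of the index.
\item[(F4)] The image of a subset of $\R^j$ under a semi-algebraic map into $\R^{j+1}$ has empty interior.
\item[(F5)] Semi-algebraic families have finite VC dimension. Consequently, for each such family and $\beta>0$ there is an $N$ such that, for every distribution, some $N$ points meet all members of mass at least $\beta$~\cite{HW}. Also, for semi-algebraic $u$ and $y\sim\cD^k$, the quantity $\sup_\rho|u(y,\rho)-u(\cD,\rho)|$ tends to $0$ in probability as $k\to\infty$, uniformly in $\cD$~\cite{AB}.
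\end{itemize}

\section{Online optimization}\label{sec:online}

\begin{thm}\label{thm:short}
A no-regret learnable semi-algebraic utility satisfies the shortlist condition.
\end{thm}
\begin{proof}
Fix $k$ and $\eta$, and take a horizon $T$ and an algorithm with regret at most $\eta T/2$. Given batches $y_1,\dots,y_T$, draw $x_t$ uniformly from $y_t$, independently for each $t$. The distribution $P_t=\E[p_t]$ depends only on $y_1,\dots,y_{t-1}$. Averaging the regret bound gives $\sum_t\bigl(u(y_t,\rho)-u(y_t,P_t)\bigr)\le\eta T/2$ for every $\rho$. Hence some $t$ has $u(y_t,P_t)\ge u(y_t,\rho)-\eta/2$.

For every batch $y$, the set $\{\rho':u(y,\rho')\ge u(y,P_t)-\eta/2\}$ has $P_t$-mass at least $\eta/2$, because $u$ takes values in $[0,1]$. The superlevel sets of the functions $u(y,\cdot)$ form a semi-algebraic family. By (F5), one list of bounded length meets all of those with $P_t$-mass at least $\eta/2$. Use this list in round $t$.
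\end{proof}

\begin{thm}\label{thm:converse}
A privately optimizable utility is no-regret learnable.
\end{thm}
\begin{proof}[Proof sketch]
Suppose regret is linear. Then some random sequence of instances defeats every way of running the private algorithm on a subset of the past. By Ramsey's theorem, on a large set of rounds the algorithm's performance depends only on the position of the test round among the training rounds. Performance must drop as the test round moves later, and Hilbert's inequality shows that such a drop violates privacy. The full proof, which does not need $u$ to be semi-algebraic, is in Appendix~\ref{app:converse}.
\end{proof}

\section{Local nets}\label{sec:nets}

Throughout this section, $u$ is semi-algebraic and satisfies the shortlist condition, and the batch size $k$ is fixed.

\begin{thm}\label{thm:net}
Let $\{V_z\}_{z\in Z}$ be a semi-algebraic family of nonempty subsets of $\cC$ and let $\alpha>0$. There are integers $\kappa,N$ and Borel maps $\chi:Z\to\{1,\dots,\kappa\}$ and $\Lambda:Z\to\cC^N$ such that for every $z\in Z$:
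\begin{enumerate}
\item[(a)] $u(y,\Lambda(z))\ge\inf_{\rho\in V_z}u(y,\rho)-\alpha$ for every batch $y$;
\item[(b)] $\Lambda$ takes at most $N$ values on $\{z':V_{z'}\supseteq V_z,\ \chi(z')=\chi(z)\}$.
\end{enumerate}
\end{thm}

The entries of $\Lambda(z)$ need not lie in or near $V_z$. We construct them from two ingredients.

A \emph{recommendation system} on $Z$ consists of a semi-algebraic preorder $\preceq$ and a semi-algebraic map $\Lambda:Z\to\cC^M$, for some $M$. Its \emph{guarantee} is
\[
G(y,c)=\inf_{a\preceq c}u(y,\Lambda(a)).
\]
Note that $u(y,\Lambda(c))\ge G(y,c)$, and that $G(y,a)\ge G(y,c)$ whenever $a\preceq c$. So moving down the preorder costs nothing. The first ingredient reverses the direction of free movement.

\begin{lem}\label{lem:transfer}
Let $(\preceq,\Lambda)$ be a recommendation system with guarantee $G$, and let $\eta>0$. There are a semi-algebraic coloring $\chi$ of $Z$ with finitely many colors and a recommendation system $(\preceq',\Lambda')$ with guarantee $G'\ge G-\eta$, where
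\[
b\preceq'c\quad\Longleftrightarrow\quad c\preceq b\ \text{ and }\ \chi(b)=\chi(c).
\]
\end{lem}
\begin{proof}
Take $N,T,\Sigma$ from Lemma~\ref{lem:lists} for the list length $M$ of $\Lambda$. Set $Z_0=Z$ and
\[
Z_{i+1}=\bigl\{b\in Z:\ \forall\ell\in\cC^N\ \exists c\in Z_i\ \exists y\in\Pi^k\ \text{ such that } c\preceq b\text{ and }u(y,\ell)<G(y,c)-\eta\bigr\}.
\]
These sets are semi-algebraic by (F1).

We claim that $Z_T=\emptyset$. Suppose $c_0\in Z_T$. For $t=1,\dots,T$, apply the definition of $Z_{T-t+1}$ to $c_{t-1}$ and the list $\ell_t=\Sigma(y_1,\dots,y_{t-1})$. This gives $c_t\in Z_{T-t}$ and $y_t$ with $c_t\preceq c_{t-1}$ and $u(y_t,\ell_t)<G(y_t,c_t)-\eta$. By transitivity, $c_T\preceq c_t$ for every $t$. Therefore $u(y_t,\ell_t)<u(y_t,\Lambda(c_T))-\eta$ in every round, which contradicts Lemma~\ref{lem:lists}.

It follows that $Z_i=\emptyset$ for all $i\ge T$. Let $\chi(b)$ be the largest $i$ with $b\in Z_i$. Since $b\notin Z_{\chi(b)+1}$, there is a list $\Lambda'(b)\in\cC^N$ with $u(y,\Lambda'(b))\ge G(y,c)-\eta$ for all $y$ and all $c\in Z_{\chi(b)}$ satisfying $c\preceq b$. By (F2) we may take $\Lambda'$ to be semi-algebraic. The relation $\preceq'$ is a semi-algebraic preorder, and the last inequality holds whenever $b\preceq'c$. Taking the infimum over such $b$ gives $G'(y,c)\ge G(y,c)-\eta$.
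\end{proof}

The second ingredient is geometric. A \emph{semi-algebraic graph} is a reflexive, symmetric, semi-algebraic relation on a set $Z\subseteq\R^n$. We write $\dist$ for the graph distance and $\cN_i(z)=\{z':\dist(z,z')\le i\}$. Vertices may have infinitely many neighbors.

\begin{thm}\label{thm:round}
For every $n$ there is an integer $r(n)\ge1$ such that every semi-algebraic graph on a set $Z\subseteq\R^n$ has a Borel map $\varphi:Z\to Z$ with
\[
\dist(z,\varphi(z))\le r(n)\ \text{ for all }z,\qquad\text{and}\qquad\sup_z\bigl|\varphi(\cN_1(z))\bigr|<\infty .
\]
\end{thm}
\begin{proof}[Proof sketch]
We round one coordinate at a time. The values of a coordinate that can be reached in $1,2,3,\dots$ steps give nested intervals. To pick a shared grid point in these intervals, neighbors must roughly agree on their length. To round the logarithm of the length, they must roughly agree on the logarithm of a ratio of two lengths. Any $n+1$ such ratios satisfy a polynomial equation. This forces one of their logarithms to be comparable either to the next one or to one of finitely many constants, and the recursion stops. The full proof is in Appendix~\ref{app:generic}.
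\end{proof}

It is essential that $r(n)$ does not depend on the polynomials defining the graph. We will fix the number of uses of Lemma~\ref{lem:transfer} first, and only afterwards learn which graph we must round.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $Z\subseteq\R^n$, $r=r(n)$, and $\eta=\alpha/(2r)$. Define $a\preceq_0c$ to mean $V_a\subseteq V_c$, and let $\Lambda_0(z)$ be a point of $V_z$ chosen by (F2). The guarantee of this system satisfies $G_0(y,z)\ge\inf_{\rho\in V_z}u(y,\rho)$. Apply Lemma~\ref{lem:transfer} $2r$ times to get colorings $\chi_j$ and systems $(\preceq_j,\Lambda_j)$ with $G_j\ge G_{j-1}-\eta$ for $1\le j\le2r$. Let $\chi=(\chi_1,\dots,\chi_{2r})$.

Join $z$ and $z'$ by an edge if $\chi(z)=\chi(z')$ and one of $V_z,V_{z'}$ contains the other. This is a semi-algebraic graph. Consider an edge $zz'$ and an integer $0\le i<r$. If $V_{z'}\subseteq V_z$, then $z'\preceq_{2i}z$, so
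\[
G_{2i+2}(y,z')\ge G_{2i}(y,z')-2\eta\ge G_{2i}(y,z)-2\eta .
\]
If $V_{z'}\supseteq V_z$, then $z'\preceq_{2i+1}z$, so
\[
G_{2i+2}(y,z')\ge G_{2i+1}(y,z')-\eta\ge G_{2i+1}(y,z)-\eta\ge G_{2i}(y,z)-2\eta .
\]
Now suppose $\dist(z,z')\le r$. Following a walk of length exactly $r$, with loops if needed, gives
\[
u(y,\Lambda_{2r}(z'))\ge G_{2r}(y,z')\ge G_0(y,z)-2r\eta\ge\inf_{\rho\in V_z}u(y,\rho)-\alpha .
\]
Take $\varphi$ from Theorem~\ref{thm:round} and set $\Lambda=\Lambda_{2r}\circ\varphi$. The last display gives (a). The set in (b) is contained in $\cN_1(z)$, so (b) holds for $N$ large enough.
\end{proof}

\section{Differentially private optimization}\label{sec:private}

We apply Theorem~\ref{thm:net} to a family of regions that is closed under intersection, up to bounded unions. The following lemma is proved in Appendix~\ref{app:generic}.

\begin{lem}\label{lem:cells}
For every semi-algebraic family $\mathcal F$ of subsets of $\R^d$, there are a semi-algebraic family $\mathcal V$ of nonempty subsets of $\R^d$ and an integer $B$ with the following property. Every member of $\mathcal F$, and every intersection of two members of $\mathcal V$, is a union of at most $B$ members of $\mathcal V$.
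\end{lem}

\begin{thm}\label{thm:stable}
A semi-algebraic utility that satisfies the shortlist condition is globally stable.
\end{thm}
\begin{proof}
Fix $\alpha>0$. We give a globally stable algorithm with accuracy $5\alpha$. By (F5), choose $k$ so that for every $\cD$ there is a Borel set $Y\subseteq\Pi^k$ with $\cD^k(Y)\ge1/2$ on which $\sup_\rho|u(y,\rho)-u(\cD,\rho)|\le\alpha$.

\medskip\noindent\emph{Cells.}
Apply Lemma~\ref{lem:cells} to the sets $\{\rho\in\cC:i\alpha\le u(y,\rho)<(i+1)\alpha\}$, where $y\in\Pi^k$ and $i\in\{0,\dots,\lfloor1/\alpha\rfloor\}$. Keep the members of $\mathcal V$ that lie in $\cC$, write them as $\{V_z\}_{z\in Z}$, and call them cells. We identify a cell with its index. After increasing $B$, the following hold.
\begin{itemize}
\item[(C1)] For each batch $y$, there is a cover of $\cC$ by $B$ cells on each of which $u(y,\cdot)$ varies by at most $\alpha$.
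\item[(C2)] Each nonempty intersection of two cells is a union of $B$ cells.
\end{itemize}
Repetitions are allowed, and by (F2) we choose these $B$-tuples of cells by Borel maps. For disjoint cells we use a fixed arbitrary $B$-tuple. Take $\kappa,N,\chi,\Lambda$ from Theorem~\ref{thm:net}. None of these objects depends on $\cD$.

\medskip\noindent\emph{An ideal process.}
Fix $\cD$ and an $\alpha$-optimal parameter $\rho^*$. A \emph{level-$0$ cell} is obtained by drawing $y$ from $\cD^k$ conditioned on $Y$ and taking the first cell in (C1) that contains $\rho^*$. A \emph{level-$(j+1)$ cell} is obtained by drawing two independent level-$j$ cells and taking the first cell in (C2) that contains $\rho^*$.

Every cell $z$ produced in this way lies inside a level-$0$ cell, say that of $y\in Y$. By Theorem~\ref{thm:net}(a), some entry $\rho$ of $\Lambda(z)$ has $u(y,\rho)\ge u(y,\rho^*)-2\alpha$. Since $y\in Y$, this entry is $5\alpha$-optimal.

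\medskip\noindent\emph{Some level has a frequent list.}
Choose $g$ so that a binomial random variable with $2^g$ trials and success probability $1/\kappa$ exceeds $N$ with probability at least $1-1/(2\kappa)$. Let $J=\kappa g$. At each of the levels $0,g,\dots,\kappa g$, pick a color that has probability at least $1/\kappa$. Two levels $j<j'$ pick the same color, which we call red.

A level-$j'$ cell is built from $2^{j'-j}\ge2^g$ independent level-$j$ cells, and it lies inside all of them. With probability at least $1/(2\kappa)$, it is red and more than $N$ of those level-$j$ cells are red. In that event two of the level-$j$ cells have the same list, by Theorem~\ref{thm:net}(b). There are at most $4^J/2$ pairs. Hence two independent level-$j$ cells have the same list with probability at least $1/(\kappa4^J)$. The collision probability of a distribution is at most the mass of its largest atom. So one list $\ell^*$ occurs at level $j$ with probability at least $1/(\kappa4^J)$, and $\ell^*$ has a $5\alpha$-optimal entry.

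\medskip\noindent\emph{The algorithm.}
Guess $j\in\{0,\dots,J\}$ uniformly, draw $2^j$ batches from $\cD^k$, and run the process above. Wherever the process would pick the first cell containing $\rho^*$, pick a uniformly random position in the $B$-tuple. Output a uniformly random entry of $\Lambda(z)$, where $z$ is the final cell.

Given that all batches lie in $Y$, every guess agrees with the ideal process with probability exactly $B^{-(2^{j+1}-1)}$, whatever the batches are. Conditioned on both events, $z$ has the ideal distribution. Therefore the $5\alpha$-optimal entry of $\ell^*$ is output with probability at least
\[
\theta=\frac1{J+1}\cdot2^{-2^J}\cdot B^{-2^{J+1}}\cdot\frac1{\kappa4^J}\cdot\frac1N .
\]
Neither $\theta$ nor the sample size $k2^J$ depends on $\cD$.
\end{proof}

The remaining step is the reduction of Bun et al.~\cite{BLM}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
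Theorems~\ref{thm:short}, \ref{thm:stable}, and~\ref{thm:converse} give $(1)\Rightarrow(2)\Rightarrow(3)$ and $(4)\Rightarrow(1)$. Assume (3), and run a globally stable algorithm with accuracy $\alpha/2$ and parameter $\theta$ on $s$ disjoint samples. For each distinct output, add independent Laplace noise of scale $2/\epsilon$ to its count. Keep the outputs whose noisy count exceeds $\theta s/2$. This is the stability-based histogram, which is $(\epsilon,\delta)$-differentially private when the threshold is at least $1+(2/\epsilon)\ln(2/\delta)$~\cite{KKMN,BNS16}.

Let $s$ be a large enough constant multiple of $\frac1{\theta\epsilon}\log\frac2{\theta\epsilon\delta\zeta}$. With probability at least $1-\zeta/2$, the stable parameter occurs at least $3\theta s/4$ times and every noise term is smaller than $\theta s/4$ in absolute value. Then it is kept, and at most $4/\theta$ parameters are kept in total. Run the exponential mechanism~\cite{MT} on the kept parameters, scoring them by average utility on $O\bigl(\log(2/(\theta\zeta))/(\alpha^2\epsilon)\bigr)$ fresh instances. (If none is kept, output a fixed parameter.) By Hoeffding's inequality and the guarantee of that mechanism, with probability at least $1-\zeta/2$ the result is within $\alpha/2$ of the best kept parameter under $\cD$.

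The two stages use disjoint data, so the whole algorithm is $(\epsilon,\delta)$-differentially private. This proves the sample bound. Taking $\epsilon=1$, $\delta=1/m^2$, and $\zeta=\alpha$, and letting $\alpha$ tend to $0$ slowly enough with $m$, gives (4).
\end{proof}

The private problem in~\cite{BDV} is to maximize the average utility of $T$ given instances. To solve it, run the $m$-sample algorithm above on $m$ positions drawn without replacement. This preserves privacy. It differs from sampling with replacement by at most $m^2/T$ in total variation, so the output is $\alpha$-optimal for the given instances with probability at least $1-\zeta-m^2/T$.

\section{Application-specific algorithm selection, pricing, and auctions}\label{sec:apps}

We fix the instance size and scale bounded utilities to $[0,1]$.

\paragraph{Arithmetic algorithms.}
If $u(x,\rho)$ can be computed with boundedly many arithmetic operations and comparisons, then $u$ is semi-algebraic; this is the model of Goldberg and Jerrum~\cite{GJ}. Examples include greedy rules whose score is a tunable linear or rational combination of any number of input features. The $s$-linear and outward rotation rounding schemes are also covered. Here we regard the SDP embedding and the Gaussian vector as part of the instance, and we represent a rotation angle by its sine and cosine.

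\paragraph{Prices and auctions.}
Fix a lexicographic tie-breaking rule. The revenue and welfare of sequential posted prices, and of second-price item auctions with reserves, are then piecewise linear in the valuations and the prices. Theorem~\ref{thm:main} applies for any number of buyers and items and any semi-algebraic class of bounded valuations. Additive, unit-demand, submodular, and general valuations are such classes.

\paragraph{One-parameter families.}
With a single parameter, no algebraic structure is needed. We take $\Pi$ to be countable only to avoid questions of measurability. A single point counts as an interval.

\begin{thm}\label{thm:oned}
Let $\Pi$ be countable and $\cC=[0,1]$. Suppose there are constants $L$ and $P$ such that each $u(x,\cdot)$ is $L$-Lipschitz on each part of some partition of $[0,1]$ into at most $P$ intervals. Then all conclusions of Theorem~\ref{thm:main} hold for $u$.
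\end{thm}
\begin{proof}[Proof sketch]
Use intervals as cells. Each connected component of a containment graph of intervals looks like a path at large scale. So Theorem~\ref{thm:round} holds with radius $2$, whatever the coloring. The full proof is in Appendix~\ref{app:oned}.
\end{proof}

Theorem~\ref{thm:oned} covers the greedy knapsack and maximum weight independent set families of~\cite{GR} on any set of rational instances of bounded size. Their utilities are piecewise constant with boundedly many pieces.

\section{Conclusion}

For semi-algebraic utilities, the algorithm selection problems that can be solved online are exactly those that can be solved privately. Both properties are characterized by the shortlist condition, and local nets take over the role of the grid that dispersion provides. Two questions remain open. Is the private sample complexity always polynomial in $1/\alpha$? Does the equivalence hold for multi-parameter utilities defined using exponentials? For the second question, the missing step in our proof is Theorem~\ref{thm:round}, where we use a polynomial relation among ratios of lengths.

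\appendix

\section{Generic lemmas for semi-algebraic sets}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We use induction on $d$. For $d=0$, take $\mathcal V=\{\R^0\}$. For $d\ge1$, write points as $(v,t)\in\R^{d-1}\times\R$. Apply (F3) to the fibers $\{t:(v,t)\in F\}$. This writes each $F\in\mathcal F$ as a union of boundedly many sets
\begin{equation}\label{eq:cell}
\{(v,t):\ v\in A,\ \ f(v)\lhd t\lhd' g(v)\},\qquad \lhd,\lhd'\in\{<,\le\}.
\end{equation}
Here $A$ ranges over a semi-algebraic family $\mathcal A$ of subsets of $\R^{d-1}$, and $f,g$ range over a semi-algebraic family $\mathcal E$ of functions $\R^{d-1}\to[-\infty,\infty]$. Apply the induction hypothesis to $\mathcal A$ together with all sets $\{f<g\}$ and $\{f=g\}$ for $f,g\in\mathcal E$, and call the result $\mathcal V'$. Let $\mathcal V$ consist of all nonempty sets~\eqref{eq:cell} with $A\in\mathcal V'$ and $f,g\in\mathcal E$. Each $F$ is a bounded union of these.

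Take two members of $\mathcal V$, given by $A_i,f_i,g_i$ for $i=1,2$. Split $A_1\cap A_2$ into nine parts according to how $f_1$ compares with $f_2$ and how $g_1$ compares with $g_2$. Each part is an intersection of four bounded unions of members of $\mathcal V'$, so it is itself such a union. Over each part, one of the two lower constraints implies the other, and likewise for the upper constraints. The intersection is therefore a bounded union of members of $\mathcal V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Call a graph \emph{$j$-free} if adjacent vertices agree in their first $n-j$ coordinates. We prove the statement for $j$-free graphs by induction on $j$, with radius
\[
r_0=0,\qquad r_j=(4j+6)+(8j+14)\,r_{j-1}.
\]
Then $r(n)=\max\{1,r_n\}$ works. For $j=0$, take $\varphi$ to be the identity. Let $j\ge1$. Below, ``bounded'' means bounded by a constant that may depend on the graph.

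\medskip\noindent\emph{Nested intervals.}
Let $a(z)$ consist of the first $n-j$ coordinates of $z$. Let $f(z)=t/(1+|t|)$, where $t$ is the next coordinate. For $i\ge1$, let $I_i(z)$ be the connected component of $f(\cN_{2i}(z))$ that contains $f(z)$, and let $s_i(z)$ be its length. These intervals increase with $i$, and each $s_i$ is finite and semi-algebraic.

Write $z\approx z'$ if $\dist(z,z')\le2$, $f(z')\in I_1(z)$, and $f(z)\in I_1(z')$. Suppose $z,z'\in\cN_1(v)$ and that $f(z),f(z')$ lie in the same component of $f(\cN_1(v))$. Then $z\approx z'$, since $\cN_1(v)\subseteq\cN_2(z)\cap\cN_2(z')$. By (F3), each $\cN_1(v)$ is therefore a union of boundedly many $\approx$-cliques. Call a Borel function \emph{tame} if it takes boundedly many values on each $\approx$-clique. Note that $a$ is constant on each clique.

If $z\approx z'$, then $I_i(z')$ is a connected subset of $f(\cN_{2i+2}(z))$ that meets $I_1(z)$. Hence
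\begin{equation}\label{eq:nest}
I_i(z')\subseteq I_{i+1}(z).
\end{equation}

We will construct a tame function $g$ with $g(z)\in I_{2j+3}(z)$. Where $s_1(z)=0$, set $g(z)=f(z)$. This contributes at most one value on each clique, because $f$ is constant on any clique that contains such a vertex. It remains to define $g$ on $Z^+=\{z:s_1(z)>0\}$.

On $Z^+$, put $h_i=\ln s_i$, $c=j+2$, and
\[
\mu_i=1+h_{c+i}-h_{c-i}\qquad(1\le i\le j+1).
\]
Then $1\le\mu_1\le\dots\le\mu_{j+1}$. For $z\approx z'$ in $Z^+$, applying~\eqref{eq:nest} in both directions gives
\begin{equation}\label{eq:interlace}
\mu_i(z')\le\mu_{i+1}(z)\ \ (i\le j),\qquad |h_c(z')-h_c(z)|\le\mu_1(z),\qquad |f(z')-f(z)|\le s_1(z),
\end{equation}
where the last inequality is immediate from the definition of $\approx$.

\medskip\noindent\emph{An approximate linear relation.}
The ratios $q_i=s_{c+i}/s_{c-i}=e^{\mu_i-1}$ define a semi-algebraic map $q:Z^+\to\R^{j+1}$. Describe the set $\{(a(z),q(z)):z\in Z^+\}$ by sign conditions on finitely many polynomials in $(a,q)$. For fixed $a$, let $P_a$ be the product of those polynomials that do not vanish identically in $q$. Then $P_a\ne0$, and its coefficients are Borel functions of $a$. It has degree at most $\Delta$ and at most $A$ monomials, for constants $\Delta,A\ge1$.

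The fiber of our set over $a$ has empty interior by (F4). All the signs are locally constant in $q$ wherever $P_a(q)\neq0$. Therefore $P_{a(z)}(q(z))=0$ for every $z\in Z^+$.

Since every $q_i(z)$ is positive, the two largest terms of $P_{a(z)}(q(z))$ in absolute value are nonzero and within a factor $A$ of each other. Break ties by a fixed order and take logarithms. We obtain
\begin{equation}\label{eq:linear}
\Bigl|\sum_{i=1}^{j+1}e_i\mu_i(z)-b(z)\Bigr|\le A',\qquad A'=\ln A+(j+1)\Delta .
\end{equation}
Here the $e_i$ are integers that depend on $z$, are not all zero, and satisfy $|e_i|\le\Delta$. The number $b(z)$ is the logarithm of the absolute ratio of two nonzero coefficients of $P_{a(z)}$. In particular, $b$ is tame.

\medskip\noindent\emph{First rounding.}
Let $\Gamma=2(j\Delta+A')$. We define a tame function $\omega$ on $Z^+$ with
\begin{equation}\label{eq:omega}
\mu_1/\Gamma^2\le\omega\le\mu_{j+1}.
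\end{equation}
At each $z$, use the first of the following cases that applies.
\begin{enumerate}
\item If $\mu_1\le\Gamma$, set $\omega=1/\Gamma$.
\item If $\mu_{i+1}\le\Gamma\mu_i$ for some $i\le j$, take the least such $i$ and set $\omega=2^{\lfloor\log_2\mu_i\rfloor}/\Gamma$. By~\eqref{eq:interlace}, two members of a clique that use the same $i$ have values of $\mu_i$ within a factor $\Gamma$ of each other. So this case contributes boundedly many values on each clique.
\item Otherwise set $\omega=|b|/\Gamma$, which is tame. Let $i$ be the largest index with $e_i\ne0$. Since the first two cases fail, the numbers $1,\mu_1,\dots,\mu_{i-1}$ are all less than $\mu_i/\Gamma$. So~\eqref{eq:linear} gives $|e_i\mu_i-b|\le(j\Delta+A')\mu_i/\Gamma=\mu_i/2$. Thus $\mu_i/2\le|b|\le(\Delta+1/2)\mu_i$.
\end{enumerate}
In each case~\eqref{eq:omega} holds, because $\Gamma\ge\Delta+1\ge2$.

\medskip\noindent\emph{Second rounding.}
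The interval $[h_1,h_{2j+3}+1]$ contains $h_c$ and has length $\mu_{j+1}\ge\omega$. So it contains an integer multiple of $\omega$ within distance $\omega$ of $h_c$. Let $\lambda$ be the least one. By~\eqref{eq:interlace} and~\eqref{eq:omega}, members of a clique with the same $\omega$ have values of $\lambda$ within $(\Gamma^2+2)\omega$ of each other. Hence $\lambda$ is tame. So is $w=e^\lambda/3$, which satisfies $s_1/3\le w<s_{2j+3}$.

\medskip\noindent\emph{Third rounding.}
The interval $I_{2j+3}(z)$ contains $f(z)$ and is longer than $w(z)$. So it contains an integer multiple of $w(z)$ within distance $w(z)$ of $f(z)$. Let $g(z)$ be the least one. By~\eqref{eq:interlace}, members of a clique with the same $w$ have values of $g$ within $5w$ of each other. Hence $g$ is tame.

\medskip\noindent\emph{Induction step.}
By (F2), there is a semi-algebraic rule that takes $z$ and a value in $I_{2j+3}(z)$ and returns a point of $\cN_{4j+6}(z)$ at which $f$ has that value. Composing it with $g$ gives a Borel map $\psi$ with $\dist(z,\psi(z))\le4j+6$ and $f(\psi(z))=g(z)$.

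Form a new graph on $Z$ by joining $z$ and $z'$ when $\dist(z,z')\le8j+14$ and $f(z)=f(z')$. It is semi-algebraic and $(j-1)$-free. Let $\varphi'$ be the map that the induction hypothesis provides for it, and set $\varphi=\varphi'\circ\psi$. In the original graph, $\dist(z,\varphi(z))\le r_j$. The function $g$ takes boundedly many values on each $\cN_1(v)$. The members of $\cN_1(v)$ with one value of $g$ are mapped by $\psi$ into a clique of the new graph, on which $\varphi'$ takes boundedly many values. Therefore $|\varphi(\cN_1(v))|$ is bounded.
\end{proof}

\section{Proofs for online optimization (Section~\ref{sec:online})}\label{app:converse}

We use the finite Ramsey theorem for hypergraphs, and Hilbert's inequality~\cite{HLP}: for real vectors $f$ and $g$,
\[
\Bigl|\sum_{j\ne k}\frac{f_jg_k}{j-k}\Bigr|\le\pi\|f\|_2\|g\|_2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Suppose $u$ is privately optimizable, but for some $\gamma>0$ we have $R_T>4\gamma T$ for infinitely many $T$.

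\medskip\noindent\emph{A symmetric private algorithm.}
Choose $n$ so that $\mathcal A_n$ has expected suboptimality at most $\gamma/4$ and $n\delta_n\le\gamma/8$. Choose $m\ge n$ with $(n+1)^2/(m+1)\le\gamma/4$. Let $\mathcal B$ take $m$ instances and run $\mathcal A_n$ on a uniformly random sequence of $n$ distinct positions. A given position is used with probability $n/m$, so $\mathcal B$ is $(1,\delta')$-differentially private with $\delta'=\gamma/(8m)$. We identify $\mathcal B(\cdot)$ with its output distribution. For all $x_0,\dots,x_m$ and $\rho$,
\begin{equation}\label{eq:loo}
\frac1{m+1}\sum_{i=0}^mu\bigl(x_i,\mathcal B((x_l)_{l\ne i})\bigr)\ge\frac1{m+1}\sum_{i=0}^mu(x_i,\rho)-\frac\gamma2 .
\end{equation}
Indeed, the left side is the expected test utility of $\mathcal A_n$ when the test position and the $n$ training positions are drawn without replacement. Drawing them with replacement changes this by at most $\gamma/4$, and then the accuracy of $\mathcal A_n$ applies.

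\medskip\noindent\emph{A random adversary.}
Take a large $T$ with $R_T>4\gamma T$. Let $F_t$ be the finite set consisting of one fixed distribution on $\cC$ and the distributions obtained by running $\mathcal B$ on any $m$ of the instances $x_1,\dots,x_{t-1}$. Define $W_T(x_1,\dots,x_T)=\sup_\rho\sum_tu(x_t,\rho)$ and
\[
W_{t-1}(x_1,\dots,x_{t-1})=\min_{p\in\operatorname{conv}F_t}\ \sup_{x_t}\ \bigl(W_t(x_1,\dots,x_t)-u(x_t,p)\bigr).
\]
Playing the minimizers gives regret at most $W_0$, so $W_0>4\gamma T$. Since $F_t$ is finite, the minimax theorem gives, for each history, a finitely supported distribution of $x_t$ with
\[
\E[W_t\mid x_{<t}]-\max_{p\in F_t}\E[u(x_t,p)\mid x_{<t}]\ge W_{t-1}-\gamma/2 .
\]
Generate $x_1,\dots,x_T$ in this way. Let $\rho^*$ be a function of the sequence whose total utility is at least $W_T-\gamma T/2$. Put $a_t=\E\,u(x_t,\rho^*)$ and $b_t=\E\max_{p\in F_t}\E[u(x_t,p)\mid x_{<t}]$. Summing over $t$ gives $\sum_t(a_t-b_t)\ge3\gamma T$. So at least $\gamma T$ rounds have $a_t-b_t\ge2\gamma$. Rounding $b_t$ up to a multiple of $\gamma$, we find a number $v$ and a set $H$ of $\Omega(\gamma^2T)$ rounds with
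\[
b_t\le v\quad\text{and}\quad a_t\ge v+\gamma\qquad(t\in H).
\]

\medskip\noindent\emph{Ramsey's theorem.}
For $t_0<\dots<t_m$ in $H$, let $Q_i=\E\,u\bigl(x_{t_i},\mathcal B((x_{t_l})_{l\ne i})\bigr)$. Let $\xi=\gamma/(16m)$, and color the tuple by $(\lfloor Q_i/\xi\rfloor)_{i=0}^m$. Fix any $M\ge2$. If $T$ is large enough, there are numbers $q_0,\dots,q_m$ and a set $H'\subseteq H$ of $m-1+M$ rounds on which every tuple has $q_i\le Q_i<q_i+\xi$ for all $i$.

The distribution in $Q_m$ belongs to $F_{t_m}$, so $q_m\le v$. By~\eqref{eq:loo} with $\rho=\rho^*$, the average of the $Q_i$ is at least $v+\gamma/2$. Hence some $q_i$ is at least $v+7\gamma/16$, and there is an $i<m$ with $q_i-q_{i+1}\ge7\xi$.

\medskip\noindent\emph{The contradiction.}
Fix the first $i$ and the last $m-1-i$ rounds of $H'$, and let $\tau_1<\dots<\tau_M$ be the others. Let $P_j$ be the output distribution of $\mathcal B$ on the fixed rounds together with round $\tau_j$. Define
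\[
X=\sum_{j\ne k}\frac{u(x_{\tau_k},P_j)}{j-k},\qquad S=\sum_{k<j}\frac1{j-k}=\Theta(M\log M).
\]
The expectation of $u(x_{\tau_k},P_j)$ is at least $q_i$ if $k<j$, and at most $q_{i+1}+\xi$ if $k>j$. Thus $\E X\ge6\xi S$.

On the other hand, fix the sequence of instances. By privacy, $P_j=f_jP_1+\nu_j$, where $0\le f_j\le e$ is a density and $\nu_j=(P_j-eP_1)^+$ has mass at most $\delta'=2\xi$. The measures $\nu_j$ contribute at most $2\xi S$ to $X$. The remaining part is
\[
\int\sum_{j\ne k}\frac{f_j(\rho)\,u(x_{\tau_k},\rho)}{j-k}\,dP_1(\rho)\le\pi eM
\]
by Hilbert's inequality. Therefore $4\xi S\le\pi eM$, which is false for large $M$.
\end{proof}

\section{Proofs for algorithm selection (Section~\ref{sec:apps})}\label{app:oned}

\begin{proof}[Proof of Theorem~\ref{thm:oned}]
The implications $(3)\Rightarrow(4)\Rightarrow(1)$ and the sample bound did not use semi-algebraicity. We replace each use of it in $(1)\Rightarrow(2)\Rightarrow(3)$.

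\medskip\noindent\emph{Cells and uniform convergence.}
Let $Z$ be the countable family of nonempty subintervals of $[0,1]$ whose endpoints are rational or are breakpoints of some instance. Given a batch of size $k$ and $\alpha>0$, take the common refinement of the $k$ partitions and a rational grid whose mesh $w$ satisfies $Lw\le\alpha$. This gives $O(kP+L/\alpha)$ members of $Z$, and on each of them every $u(x_i,\cdot)$ varies by at most $\alpha$. So (C1) holds, and (C2) is trivial. It also follows that the vectors $(u(x_i,\rho))_{i\le k}$ have an $\alpha$-cover in the maximum norm of size $O(kP+L/\alpha)$. By symmetrization,
\[
\E\sup_\rho|u(y,\rho)-u(\cD,\rho)|\le2\alpha+O\Bigl(\sqrt{\log(2kP+L/\alpha)/k}\Bigr).
\]
This is the uniform convergence needed in Theorem~\ref{thm:stable}.

\medskip\noindent\emph{The shortlist condition.}
In the proof of Theorem~\ref{thm:short}, partition $[0,1]$ into a bounded number $B$ of intervals on which $u(y,\cdot)$ varies by at most $\eta/4$. The set where $u(y,\cdot)\ge u(y,P_t)-\eta/4$ has $P_t$-mass at least $\eta/4$. So it meets one of these intervals that has mass at least $\eta/(4B)$, and $u(y,\cdot)\ge u(y,P_t)-\eta/2$ throughout that interval. By (F5) for the family of all intervals, one list of bounded length meets every interval of such mass. Use that list.

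\medskip\noindent\emph{Local nets.}
Lemma~\ref{lem:transfer} holds with the same proof when ``semi-algebraic'' is deleted throughout, and all maps on the countable set $Z$ are measurable. To obtain Theorem~\ref{thm:net}, it remains to prove the conclusion of Theorem~\ref{thm:round}, with radius $2$, for the containment graph of an arbitrary family of intervals. We use a standard argument for complements of comparability graphs (see~\cite{COS}).

Write $z<z'$ if $z$ has a point to the left of all of $z'$, and $z'$ has a point to the right of all of $z$. This relation is transitive, and two intervals are nonadjacent exactly when they are comparable under it. In each connected component choose a root $o$. Divide the component into the class $\cN_1(o)$ and, for each $i\ge2$, the two classes
\[
\{z:\dist(o,z)=i,\ z>o\}\qquad\text{and}\qquad\{z:\dist(o,z)=i,\ z<o\}.
\]
Each set $\cN_1(v)$ meets at most six classes.

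Each class has diameter at most $2$. This is clear for $\cN_1(o)$. By symmetry, the remaining case is a nonadjacent pair $o<z<z'$ at the same distance $i$ from $o$. Take a shortest path $o=v_0,\dots,v_i=z'$. Some $v_t$ lies in $\cN_1(z)$. Otherwise two consecutive vertices would satisfy $v_t<z<v_{t+1}$ and so would be nonadjacent. Then $i=\dist(o,z)\le t+1$, and hence $\dist(z,z')\le1+(i-t)\le2$.

Let $\varphi$ send each vertex to a fixed representative of its class. The proofs of Theorems~\ref{thm:net} and~\ref{thm:stable} now apply with $r=2$.
\end{proof}

\end{document}
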